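\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Reg}{\mathcal R}
\newcommand{\IE}{{\rm IE}}
\newcommand{\val}{{\rm val}}
\newcommand{\D}{{\rm D}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diver}{div}

\title{The critical dimensions for the stability of ideal efficient
solutions under rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

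\begin{document}
\maketitle

\begin{abstract}
We study when the existence of ideal efficient solutions for all values of a
parameter forces their stability. The problems have $m\ge2$ criteria, a
parameter in an open subset of $\R^k$, $k\ge2$, a fixed compact feasible region
in $\R^n$, and a cone-lower semicontinuous objective with a smooth
perturbation. The perturbation is subject to two conditions which exclude
rank-one variations of its derivative in the parameter. No convexity or growth
condition is imposed. If $(k-2)(m-2)\le1$, solvability for every parameter
implies that the solution mapping is single-valued and smooth. In all other
dimensions, and for every solid ordering cone, we construct a solvable family
whose solution mapping is not lower semicontinuous. The unstable parameters
form a set of codimension at least four if $m=3$ and at least three if
$m\ge4$, and both bounds are attained. The examples also disprove a sufficient
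condition for Lipschitz lower semicontinuity stated in a 2021 preprint of
Uderzo, even when solvability is added to its hypotheses.
\end{abstract}

\section{Introduction and problem statement}

An ideal efficient solution is a feasible point which is at least as good as
every other one in all criteria at once. Asking for such a point at every value
of a parameter is an overdetermined requirement. One may therefore hope that,
whenever it is met, the solutions have no freedom left to behave badly. This
paper determines, under rank conditions on the perturbation, the numbers of
parameters and criteria for which that hope is justified.

Let $P\subseteq\R^k$ be open, let $\Reg\subset\R^n$ be nonempty and compact,
and let $\le_C$ be the order induced on $\R^m$ by a closed, pointed, convex
cone $C\ne\{0\}$. The problems under study are
\[
 C\text{-}\min\ f(p,x)\quad\text{subject to}\quad x\in\Reg .
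 \tag{${\rm VOP}_p$}
\]
Their ideal efficient solution mapping is
\[
 \IE(p)=\{x\in\Reg:\ f(p,x)\le_C f(p,x')\ \text{ for all }x'\in\Reg\}.
\]
When $\IE(p)\neq\varnothing$, the common value of $f(p,\cdot)$ on $\IE(p)$ is
denoted by $\val(p)$. The mapping $\IE$ is \emph{lower semicontinuous}
(l.s.c.) at a point $(\bar p,\bar x)$ of its graph if
$\dist(\bar x,\IE(p))\to0$ as $p\to\bar p$. It is \emph{Lipschitz l.s.c.} there
if this distance is $O(\|p-\bar p\|)$.

The stability of $\IE$ was addressed by Uderzo \cite{Uder21} through
set-valued inclusions; continuous selections were later studied in
\cite{Uder24}. Theorem~2 of \cite{Uder21} asserts Lipschitz lower
semicontinuity at $(\bar p,\bar x)$ under four hypotheses: $f$ is Lipschitz;
the feasible region, which there may move, is Lipschitz upper and lower
semicontinuous; $f(p,\cdot)$ is locally Bouligand differentiable; and, for some
$\sigma>1$, every nearby $(p,x)$ outside the graph of $\IE$ admits a unit
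vector $u$ with
\begin{equation}\label{eq:uderzo}
 \D_xf(p,x)u+\ball{0}{\sigma}\subseteq -C .
\end{equation}
(Statements of \cite{Uder21} are quoted from the preprint of November 2021, and
our comments concern that version.) The appeal of this assertion is that it
asks for no growth of the objective around $\bar x$. We shall see that it is
false, even if existence of solutions is granted. The question is then how much
stability can be obtained without a growth condition.

Throughout the paper the following is assumed, where $C^*$ is the dual cone of
$C$.
\begin{itemize}
\item[$(\mathcal A)$] $f(p,x)=f_0(x)+c(p,x)$, where $\ip{\mu}{f_0}$ is l.s.c.
on $\Reg$ for every $\mu\in C^*$, and $c$ is of class $C^\infty$ on $P\times U$
for some open set $U\supset\Reg$.
\end{itemize}
Put $G(p,x)=\D_pc(p,x)\in\R^{m\times k}$ and
$\Lambda=\{y\xi^\top:\ y\in C,\ \xi\in\R^k\}$. The rank conditions read:
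\begin{itemize}
\item[(R1)] $G(p,x)-G(p,x')\notin\Lambda$ for all $p\in P$ and all distinct
$x,x'\in\Reg$;
\item[(R2)] $\rank\,[\D_xG(p,x)v]\ge2$ for all $p\in P$, $x\in\Reg$ and
$v\in\R^n\setminus\{0\}$.
\end{itemize}
They do not involve $f_0$, and (R2) requires $k,m\ge2$. They are vector
counterparts of the twist and nondegeneracy conditions of optimal transport
\cite{Vill09}. The next example shows that they allow solutions to move, and
that neither can be omitted.

\begin{example}\label{ex:first}
Let $k=n=2$ and $C=\R^3_+$. Let $\Reg$ be the closed unit disc, $P=\inte\Reg$,
and let the criteria be $\ip{Q_i(x-p)}{x-p}$, with
\[
 Q_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
 Q_2=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
 Q_3=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Since $Q_2$ and $Q_3$ have no common eigenvector, (R1) and (R2) hold. Here
$\IE(p)=\{p\}$. If $x$ is replaced by $\|x\|^2x$ in the criteria, then (R1)
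survives, (R2) fails at $x=0$, and the solution has norm $\|p\|^{1/3}$.

On the other hand, let $c(p,x)=G(x)p$ and $f_0=0$ on $\Reg=\{x,x'\}$, with
$G(x)-G(x')=y\xi^\top\ne0$ and $y\in C$. This is compatible with (R2). Every
problem is solvable, and the solution jumps across the hyperplane $\xi^\perp$.
\end{example}

Define
\[
 d_2=+\infty,\qquad d_3=4,\qquad d_m=3\quad(m\ge4).
\]
For $k,m\ge2$, the inequality $k<d_m$ is equivalent to $(k-2)(m-2)\le1$. Under
$(\mathcal A)$, (R1), (R2) and $\dom\IE=P$, we prove that $\IE$ is
single-valued and smooth outside a closed set of codimension at least $d_m$,
which is empty if $k<d_m$ (Theorem~\ref{thm:upper}). If $k\ge d_m$ and
$\inte C\ne\varnothing$, we construct families satisfying the same assumptions
which lose lower semicontinuity on a subspace of codimension exactly $d_m$
(Theorem~\ref{thm:lower}). Thus three parameters and three criteria cannot
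produce an instability, whereas one more of either can.

The proofs view the envelope formula $\D\val(p)=G(p,x)$ as a differential
inclusion. The role of rank-one connections in such inclusions is classical.
\v{S}ver\'ak \cite{Sver93} proved smoothness of Lipschitz maps with gradient in
a closed, connected, smooth manifold of $2\times2$ matrices having no rank-one
secants or tangents; see \cite{LaLoPe24} for degenerate curves. For general
elliptic systems there are singular one-homogeneous solutions in three or more
variables \cite{LawOss77,SveYan00,MooSav16}, and Lipschitz singular solutions
of another kind already in two \cite{GueTio26}. The feature of the present
problem is that $\val$ is semiconcave with respect to $C$. This yields the
thresholds above, and it is an additional constraint on the examples. To our
knowledge, neither the thresholds nor the examples have appeared before.

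Section~\ref{sec:smooth} shows that uniqueness of the solution at one parameter
implies smoothness nearby. Section~\ref{sec:lin} bounds from below the
dimension of a solution set which is not a singleton. Section~\ref{sec:upper}
derives the stability theorem, Section~\ref{sec:lower} contains the examples,
and Section~\ref{sec:concl} discusses the scope of the results.

Vectors carry the Euclidean norm and matrices the Frobenius norm.
$\ball{x}{r}$ is a closed ball, $\Sph^{d-1}$ is the unit sphere of $\R^d$, and
smooth means $C^\infty$. As $C$ is closed and pointed, $C^*$ spans $\R^m$, and
we can fix $\lambda\in C^*$ such that
\begin{equation}\label{eq:lambda}
 \|y\|\le\ip{\lambda}{y},\quad\forall y\in C .
\end{equation}

\section{A smoothness result without growth conditions}\label{sec:smooth}

We begin with the envelope properties of the ideal value.

\begin{lemma}\label{lem:basic}
Suppose that $\dom\IE=P$. Then:
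\begin{itemize}
\item[(i)] $\IE$ has closed graph in $P\times\Reg$, so it is compact-valued and
upper semicontinuous;
\item[(ii)] for every closed ball $B\subset P$ and $\mu\in C^*$ there is $M>0$
such that $\ip{\mu}{\val}-M\|\cdot\|^2$ is concave on $B$, with supergradient
$G(p,x)^\top\mu-2Mp$ at $p$ for every $x\in\IE(p)$;
\item[(iii)] $\val$ is locally Lipschitz and, if it is differentiable at $p$,
then $\D\val(p)=G(p,x)$ for every $x\in\IE(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
A point belongs to $\IE(p)$ if and only if it minimizes $\ip{\mu}{f(p,\cdot)}$
on $\Reg$ for every $\mu\in C^*$. By $(\mathcal A)$ this property passes to
limits, which gives (i). For large $M$, all the functions
$\ip{\mu}{f(\cdot,x)}-M\|\cdot\|^2$, $x\in\Reg$, are concave on $B$. Their
pointwise minimum is attained at $p$ by every $x\in\IE(p)$, which gives (ii).
Assertion (iii) follows because $C^*$ spans $\R^m$.
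\end{proof}

We shall use the interior Schauder theorem in the following form
\cite[Chapter~5]{GiaMar12}. Let $l\ge0$ be an integer and $0<\alpha<1$. Let
$\mathbf a(p)$ be linear operators on $\R^{m\times k}$ which satisfy the
Legendre--Hadamard condition
$\ip{\mathbf a(p)(y\xi^\top)}{y\xi^\top}\ge\nu\|y\|^2\|\xi\|^2$, with $\nu>0$.
If $\mathbf a$ and $F$ are of class $C^{l,\alpha}_{\rm loc}$, then every weak
solution $w\in W^{1,2}_{\rm loc}$ of $\diver(\mathbf a\,\D w)=\diver F$ is of
class $C^{l+1,\alpha}_{\rm loc}$.

The next proposition adapts the familiar principle that solutions of elliptic
systems are smooth where their gradient has small oscillation (see, e.g.,
\cite{Irvi21}). It will matter that $\eta$ does not depend on $V$.

\begin{proposition}[Smoothness under small oscillation]\label{pro:eps}
Suppose that {\rm(R2)} holds and $\dom\IE=P$. For every
$(\bar p,\bar x)\in P\times\Reg$ there is $\eta>0$ with the following property.
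If $V\subseteq\ball{\bar p}{\eta}$ is open and
$\IE(p)\subseteq\ball{\bar x}{\eta}$ for all $p\in V$, then $\IE$ is
single-valued and smooth on $V$, and $\val$ is smooth on $V$.
\end{proposition}

\begin{proof}
Let $L=\D_xG(\bar p,\bar x)$ and $\bar A=G(\bar p,\bar x)$. Let $\Pi$ be the
orthogonal projection of $\R^{m\times k}$ whose kernel is the range of $L$. By
(R2), $L$ is injective and there is $\gamma>0$ with
\begin{equation}\label{eq:ell}
 \|\Pi(y\xi^\top)\|\ge\gamma\|y\|\|\xi\|,\quad\forall y\in\R^m,\ \xi\in\R^k .
\end{equation}
Fix $q>k$. By \eqref{eq:ell}, the Fourier transform of $\D\varphi$ is obtained
from that of $\Pi\D\varphi$ through a multiplier which is homogeneous of degree
zero and smooth off the origin. Such multipliers are bounded on $L^q$
\cite[Chapter~IV]{Stei70}. Hence
\begin{equation}\label{eq:CZ}
 \|\D\varphi\|_{L^q}\le c_q\|\Pi\D\varphi\|_{L^q}
\end{equation}
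for all compactly supported Lipschitz maps $\varphi:\R^k\to\R^m$.

The inverse function theorem, applied to $(p,x)\mapsto(p,(I-\Pi)G(p,x))$, gives
a smooth map $X$ near $(\bar p,\bar A)$ such that $X(p,G(p,x))=x$ near
$(\bar p,\bar x)$. Put $\Psi(p,A)=\Pi G(p,X(p,A))$. Since $\Pi L=0$, we have
$\D_A\Psi(\bar p,\bar A)=0$. Choose a compact convex neighbourhood $O$ of
$(\bar p,\bar A)$ on which
\[
 \|\D_A\Psi\|\le\min\{1/(2c_q),\ \gamma^2/2\}.
\]
Then choose $\eta$ so that $(p,G(p,x))\in O$ and $X(p,G(p,x))=x$ on
$\ball{\bar p}{\eta}\times\ball{\bar x}{\eta}\subset P\times U$.

Let $V$ be as in the statement. By Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:pde}
 \Pi\,\D\val=\Psi(p,\D\val)\quad\text{a.e. in }V .
\end{equation}
Write $\delta_h\val=\val(\cdot+h)-\val$ and let $\zeta\in C_c^\infty(V)$. Apply
\eqref{eq:CZ} to $\zeta\,\delta_h\val$, for small $h$. As $\val$ is locally
Lipschitz, \eqref{eq:pde} gives
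\[
 \|\zeta\,\delta_h\D\val\|_{L^q}
 \le c_q\|\zeta\,\Pi\,\delta_h\D\val\|_{L^q}+O(\|h\|)
 \le\tfrac12\|\zeta\,\delta_h\D\val\|_{L^q}+O(\|h\|).
\]
Thus $\val\in W^{2,q}_{\rm loc}(V)\subset C^{1,\alpha}_{\rm loc}(V)$, with
$\alpha=1-k/q$. Differentiating \eqref{eq:pde}, we see that $w=\partial_j\val$
satisfies $\mathbf a\,\D w=F$, where
\[
 \mathbf a=\Pi-\D_A\Psi(p,\D\val),\qquad F=(\partial_{p_j}\Psi)(p,\D\val).
\]
The Legendre--Hadamard condition holds with $\nu=\gamma^2/2$. After taking the
divergence, the Schauder theorem shows that $\val\in C^{l+1,\alpha}_{\rm loc}$
implies $\val\in C^{l+2,\alpha}_{\rm loc}$. So $\val$ is smooth on $V$.
Finally, by Lemma~\ref{lem:basic}(iii), every $x\in\IE(p)$ equals
$X(p,\D\val(p))$.
\end{proof}

Upper semicontinuity of $\IE$ now gives a result valid in all dimensions.

\begin{corollary}\label{cor:unique}
Suppose that {\rm(R2)} holds and $\dom\IE=P$. Then the set of parameters at
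which $\IE$ is a singleton is open, and $\IE$ and $\val$ are smooth on it.
\end{corollary}

\section{Linearized problems with several ideal efficient solutions}
\label{sec:lin}

A nonempty compact set $S\subseteq\Reg$ will be called \emph{linearly solvable}
at $\bar p\in P$ if the problem
\begin{equation}\label{eq:lin}
 C\text{-}\min\ G(\bar p,x)h\quad\text{subject to}\quad x\in S
\end{equation}
has an ideal efficient solution for every $h\in\R^k$. The family
\eqref{eq:lin}, with parameter $h$, inherits each of $(\mathcal A)$, (R1) and
(R2). Its derivative in the parameter is $G(\bar p,\cdot)$ at every $h$. The
following lemma is a vector form of Danskin's argument \cite{Dans66}.

\begin{lemma}\label{lem:danskin}
If $\dom\IE=P$, then $\IE(\bar p)$ is linearly solvable at $\bar p$. If, in
addition, {\rm(R1)} holds and $\IE$ is l.s.c. at $(\bar p,\bar x)$, then
$\IE(\bar p)=\{\bar x\}$.
\end{lemma}

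\begin{proof}
Fix $h$. Take $t_j\downarrow0$ and points $x_j\in\IE(\bar p+t_jh)$ converging
to some $x\in\IE(\bar p)$. For $x'\in\IE(\bar p)$, add the inequalities
$f(\bar p+t_jh,x_j)\le_Cf(\bar p+t_jh,x')$ and
$f(\bar p,x')\le_Cf(\bar p,x_j)$. The terms in $f_0$ cancel, leaving
\[
 c(\bar p+t_jh,x_j)-c(\bar p,x_j)\le_C c(\bar p+t_jh,x')-c(\bar p,x').
\]
Dividing by $t_j$ and passing to the limit gives
$G(\bar p,x)h\le_CG(\bar p,x')h$. Under lower semicontinuity one can take
$x=\bar x$ for every $h$. Using $h$ and $-h$, we then obtain
$G(\bar p,x')=G(\bar p,\bar x)$, and so $x'=\bar x$ by (R1).
\end{proof}

\begin{lemma}\label{lem:kappa}
Suppose that {\rm(R1)} and {\rm(R2)} hold. For every $\bar p\in P$ there is
$\kappa>0$ such that
\begin{equation}\label{eq:kappa}
 \dist(\Delta,\Lambda)\ge\kappa\|\Delta\|
 \quad\text{whenever }\Delta=G(\bar p,x)-G(\bar p,x'),\ \ x,x'\in\Reg .
\end{equation}
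\end{lemma}

\begin{proof}
Otherwise there are $x_j\to x$ and $x_j'\to x'$, with $x_j\ne x_j'$, such that
$\Delta_j/\|\Delta_j\|$ converges to an element of the closed cone $\Lambda$.
If $x\ne x'$, this contradicts (R1). If $x=x'$, a subsequence of
$\Delta_j/\|x_j-x_j'\|$ converges to $\D_xG(\bar p,x)v$ for a unit vector $v$.
This matrix lies in $\Lambda$, contrary to (R2).
\end{proof}

For a set $S$ which is linearly solvable at $\bar p$, put
\[
 N(S)=\{h\in\R^k:\ G(\bar p,\cdot)h\text{ is constant on }S\},\qquad
 d(S)=k-\dim N(S).
\]
Comparison with a solution of \eqref{eq:lin} and \eqref{eq:lambda} show that
$h\in N(S)$ as soon as $\ip{\lambda}{G(\bar p,\cdot)h}$ is constant on $S$.
Therefore
\begin{equation}\label{eq:dim}
 d(S)=\dim K(\bar p,S),\quad\text{where}\quad
 K(\bar p,S)=\conv\{G(\bar p,x)^\top\lambda:\ x\in S\}.
\end{equation}
Here and in Section~\ref{sec:lower}, two distinct unit vectors are written as
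\begin{equation}\label{eq:hpm}
 h_\pm=(\cos t)\,a\pm(\sin t)\,v,\qquad a,v\text{ orthonormal},\quad
 0<t\le\pi/2 .
\end{equation}

\begin{proposition}[Dimension of a linearly solvable set]\label{pro:dim}
Suppose that {\rm(R1)} and {\rm(R2)} hold. If $S$ is linearly solvable at
$\bar p$ and has more than one point, then $d(S)\ge d_m$. In particular, no
such set exists if $m=2$.
\end{proposition}

\begin{proof}
Among all such sets choose $S$ with the least value of $d=d(S)$. By (R1),
$d\ge1$. Put $N=N(S)$, and let $\Sph$ be the unit sphere of $N^\perp$. Let
$S_h$ and $w(h)$ be the solution set and the ideal value of \eqref{eq:lin}.

By Lemma~\ref{lem:danskin}, $S_h$ is linearly solvable at $\bar p$, and clearly
$N(S_h)\supseteq N+\R h$. By minimality, $S_h$ is a singleton $\{x_h\}$ for
$h\notin N$. By Corollary~\ref{cor:unique}, $x_h$ and
\[
 A_h:=G(\bar p,x_h)=\D w(h)
\]
are smooth on $\R^k\setminus N$. They are invariant under positive dilations
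and under translations by $N$. Moreover,
\begin{equation}\label{eq:nonconst}
 h\mapsto A_h\quad\text{is not constant on }\Sph .
\end{equation}
Indeed, $A_h=A_{-h}$ would give $(G(\bar p,x)-A_h)h\in C\cap(-C)$ for all
$x\in S$, that is, $h\in N$. All differences $A_h-A_{h'}$ vanish on $N$.

\medskip\noindent
\emph{Step 1: $d\ge3$.} If $d=1$ and $\Sph=\{\pm v\}$, then
$\Delta=A_{-v}-A_v$ equals $(\Delta v)v^\top$, with $\Delta v\in C$. So
$\Delta=0$ by (R1), contrary to \eqref{eq:nonconst}.

Let $d\ge2$, and fix $t_0\in(0,\pi/4]$ with $\|\lambda\|\tan t_0<\kappa$. For
$h_\pm\in\Sph$ as in \eqref{eq:hpm}, with $t\le t_0$, put
\[
 \Delta=\Delta(a,v,t)=A_{h_-}-A_{h_+}.
\]
By optimality, $\Delta h_+$ and $-\Delta h_-$ belong to $C$. Their sum is
$2(\sin t)\Delta v$ and their difference is $2(\cos t)\Delta a$. Hence, by
\eqref{eq:lambda},
\begin{equation}\label{eq:mono}
 \Delta v\in C,\qquad
 \|\Delta a\|\le(\tan t)\ip{\lambda}{\Delta v}
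 \le\|\lambda\|(\tan t_0)\|\Delta\| .
\end{equation}
If $d=2$, then $\Delta=(\Delta v)v^\top+(\Delta a)a^\top$, so
$\dist(\Delta,\Lambda)\le\|\Delta a\|$. Now \eqref{eq:kappa} and
\eqref{eq:mono} force $\Delta=0$. Thus $A_h$ is locally constant on the circle
$\Sph$, contrary to \eqref{eq:nonconst}. This proves $d\ge3$ and settles the
case $m\ge4$.

\medskip\noindent
\emph{Step 2: the second derivative and the case $m=2$.} As $\Sph$ is
connected, there is $a_0\in\Sph$ at which the symmetric bilinear map
$H=-\D^2w(a_0)$ is not zero. It has the following properties.
\begin{itemize}
\item[(a)] For $\mu\in C^*$ the form $H_\mu=\ip{\mu}{H}$ is positive
semidefinite, since $\ip{\mu}{w}$ is concave.
\item[(b)] Each matrix $H(v,\cdot)$ is zero or has rank at least two, since it
lies in the range of $\D_xG(\bar p,x_{a_0})$.
\item[(c)] $H(v,\cdot)=0$ for $v\in N+\R a_0$, by the invariance of $A_h$.
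\end{itemize}
By (a), $H(v,v)\in C$. If $H_\lambda(v,v)=0$, then $H(v,v)=0$ by
\eqref{eq:lambda}, and then $H(v,\cdot)=0$ by (a). So $H$ and $H_\lambda$ have
the same kernel.

Let $m=2$, and complete $\lambda$ to a basis $\lambda,\mu$ of $\R^2$. On the
orthogonal complement of that kernel, diagonalize $\ip{\mu}{H}$ with respect to
the positive definite form $H_\lambda$. This gives $v$ such that
$H_\lambda(v,\cdot)\ne0$ and $\ip{\mu}{H(v,\cdot)}$ is a multiple of it. Then
$H(v,\cdot)$ has rank one, contrary to (b).

It remains to exclude $m=d=3$, which we assume from now on.

\medskip\noindent
\emph{Step 3: $\Delta(a,v,t)\ne0$ for $0<t\le t_0$.} Fix $\theta\in(0,1/6]$
with $16\theta\|\lambda\|<\kappa$. We claim that, for $t\le t_0$,
\begin{equation}\label{eq:spread}
 A_{h_+}=A_{h_-}=A\quad\Longrightarrow\quad
 A_h=A\ \text{ for all }h\in\Sph\cap\ball{a}{\theta t}.
\end{equation}
Write such an $h$ as $\alpha_+h_++\alpha_-h_-+su$, where $u\in\Sph$ is
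orthogonal to $a$ and $v$, and $0\le s\le\theta t$. Taking scalar products with
$a$ and $v$ gives $\alpha_++\alpha_-\ge1-\theta$ and
$|\alpha_+-\alpha_-|\le2\theta$. Hence $\alpha_\pm\ge1/4$. For $E=A-A_h$ we
have
\[
 sEu=Eh+\alpha_+(-Eh_+)+\alpha_-(-Eh_-),
\]
and the three terms on the right belong to $C$. By \eqref{eq:lambda},
$\|Eh_\pm\|\le4\theta t\|\lambda\|\|E\|$. Since $t\le\pi/4$, both $\|Ea\|$ and
$\|Ev\|$ are therefore at most $8\theta\|\lambda\|\|E\|$. If $s>0$, then
$Eu\in C$, so $\dist(E,\Lambda)\le16\theta\|\lambda\|\|E\|$, and $E=0$ by
\eqref{eq:kappa}. The case $s=0$ follows by continuity. This proves
\eqref{eq:spread}.

Suppose that $\Delta(a,v,t)=0$. Then the closed set
$\Omega=\{h\in\Sph:A_h=A_{h_+}\}$ contains a spherical cap centred at $a$. By
\eqref{eq:nonconst}, the largest such cap has geodesic radius
$\rho\in(0,\pi)$. Let $z$ be on its boundary. For small $\tau>0$, let $a'$ lie
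on the shortest arc from $z$ to $a$, at distance $\theta\tau/2$ from $z$, and
let $v'\in\Sph$ be orthogonal to $a$ and $z$. Then
\[
 \ip{(\cos\tau)a'\pm(\sin\tau)v'}{a}
 =\cos\tau\,\cos(\rho-\theta\tau/2)
 =\cos\rho+\tfrac12\theta\tau\sin\rho+O(\tau^2)>\cos\rho .
\]
So both points $(\cos\tau)a'\pm(\sin\tau)v'$ lie in $\Omega$. By
\eqref{eq:spread}, $\Omega$ is a neighbourhood of $z$. As $z$ was arbitrary,
$\Omega$ contains a larger cap, a contradiction.

\medskip\noindent
\emph{Step 4: a winding number.} Orient $N^\perp$ and put $u=a\times v$. For
$t\le t_0$, the vectors $\Delta v$ and $\Delta u$ are linearly independent.
Indeed, $\Delta v=0$ would give $\Delta h_+=0$, because $C$ is pointed. Then
$x_{h_-}\in S_{h_+}$, so $\Delta=0$, contrary to Step~3. If
$\Delta u=s\Delta v$, then $\Delta=(\Delta v)(v+su)^\top+(\Delta a)a^\top$, and
\eqref{eq:kappa} and \eqref{eq:mono} again give $\Delta=0$. Consequently
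\[
 \beta_t(a,v)=\frac1{2t}\left(\Delta u-
 \frac{\ip{\lambda}{\Delta u}}{\ip{\lambda}{\Delta v}}\,\Delta v\right)
\]
is a continuous map into the punctured plane $\lambda^\perp\setminus\{0\}$. Its
domain, the space of orthonormal pairs in $N^\perp$, is homeomorphic to
${\rm SO}(3)$ and has finite fundamental group. So the loop
$v\mapsto\beta_t(a_0,v)$, defined on the unit circle of the plane
$T=N^\perp\cap a_0^\perp$, has winding number zero.

As $t\downarrow0$, we have $\Delta(a_0,v,t)/(2t)\to H(v,\cdot)$ uniformly in
$v$. If $H(v_0,\cdot)=0$ for some $v_0\in T\setminus\{0\}$, then by symmetry
and (c) every $H(v,\cdot)$ has rank at most one, so $H=0$ by (b). Hence
$H_\lambda$ is positive definite on $T$ and, by (b) and (c), $H(v,\cdot)$ is
injective on $T$ for all $v\in T\setminus\{0\}$. The loops thus converge
uniformly to the nonvanishing loop
\[
 \beta_0(v)=H(v,u'),\qquad u'=u-\frac{H_\lambda(v,u)}{H_\lambda(v,v)}\,v ,
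\]
whose winding number must also be zero.

Let $b_1,b_2$ be an $H_\lambda$-orthonormal basis of $T$, and write $v$ as a
positive multiple of $(\cos\phi)b_1+(\sin\phi)b_2$. Since $H_\lambda(v,u')=0$,
the vector $u'$ is a nonzero multiple of $-(\sin\phi)b_1+(\cos\phi)b_2$. Up to
a continuous nonvanishing real factor, $\beta_0$ is therefore
\[
 (\cos2\phi)\,H(b_1,b_2)+\tfrac12(\sin2\phi)\,[H(b_2,b_2)-H(b_1,b_1)].
\]
As this never vanishes, its two coefficient vectors are linearly independent.
It runs twice around an ellipse centred at the origin, so its winding number is
$\pm2$. This contradiction completes the proof.
\end{proof}

The choice of a minimal $S$ is a form of Federer's dimension reduction
\cite{Fede70}. Step~1 is analogous to the absence of singular one-homogeneous
solutions of planar elliptic systems \cite{Phil02}. The idea behind Step~4 is
that a closed convex surface has an umbilic point. Secants are used because
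$\D^2w$ is not known to be nondegenerate everywhere.

\section{The size of the set of unstable parameters}\label{sec:upper}

Let $\Sigma$ be the set of all $p\in P$ such that $\IE(p)$ has more than one
point. A \emph{Lipschitz graph of dimension $j$} is the graph of a Lipschitz
map from a $j$-dimensional subspace of $\R^k$ into its orthogonal complement.

\begin{theorem}[Stability from solvability]\label{thm:upper}
For a family $({\rm VOP}_p)$ satisfying $(\mathcal A)$, suppose that:
\begin{itemize}
\item[(i)] conditions {\rm(R1)} and {\rm(R2)} hold;
\item[(ii)] $\IE(p)\ne\varnothing$ for every $p\in P$.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] $\Sigma$ is closed in $P$, and on $P\setminus\Sigma$ the mapping
$\IE$ is single-valued and smooth, hence Lipschitz l.s.c.;
\item[(b)] if $\bar p\in\Sigma$, then $\IE$ is not l.s.c. at $(\bar p,\bar x)$
for any $\bar x\in\IE(\bar p)$;
\item[(c)] if $k<d_m$, then $\Sigma=\varnothing$;
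\item[(d)] if $k\ge d_m$, then every compact subset of $\Sigma$ is covered by
finitely many Lipschitz graphs of dimension $k-d_m$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (a) is Corollary~\ref{cor:unique}, and (b) follows from
Lemma~\ref{lem:danskin}. Since $d(S)\le k$, (c) follows from
Lemma~\ref{lem:danskin} and Proposition~\ref{pro:dim}.

For (d), it suffices to cover $\Sigma\cap B$, where $B\subset P$ is a closed
ball. Give the nonempty compact subsets of $\Reg$ the Hausdorff metric. The
closure $\mathcal K$ of $\{(p,\IE(p)):p\in\Sigma\cap B\}$ is compact. Let
$(\bar p,S)\in\mathcal K$ be the limit of $(p_j,\IE(p_j))$, with
$p_j\in\Sigma\cap B$. Linear solvability passes to the limit, so $S$ is
linearly solvable at $\bar p$. If $S$ were a singleton $\{\bar x\}$, then, by
upper semicontinuity, Proposition~\ref{pro:eps} would apply on a neighbourhood
of $p_j$ for large $j$, contrary to $p_j\in\Sigma$. Hence
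$\dim K(\bar p,S)\ge d_m$, by Proposition~\ref{pro:dim} and \eqref{eq:dim}.

There is thus an orthogonal projection $\pi$ onto a subspace $F$ of dimension
$d_m$ such that $\pi K(\bar p,S)$ contains a ball of $F$, of radius $2r$ say.
By convexity, $\pi K(p,S')$ contains the concentric ball of radius $r$ for all
$(p,S')$ in a neighbourhood $\mathcal U$ of $(\bar p,S)$ in $\mathcal K$. Let
$(p,\IE(p))$ and $(p',\IE(p'))$ belong to $\mathcal U$. We can choose
$\xi\in K(p,\IE(p))$ and $\xi'\in K(p',\IE(p'))$ with
\[
 \ip{\pi(\xi-\xi')}{p-p'}=2r\|\pi(p-p')\| .
\]
Lemma~\ref{lem:basic}(ii), with $\mu=\lambda$, gives
$\ip{\xi-\xi'}{p-p'}\le2M\|p-p'\|^2$. Shrink $\mathcal U$ so that
$2M\|p-p'\|\le r$, and let $M'$ be a uniform bound for $\|\xi-\xi'\|$. It
follows that
\[
 r\|\pi(p-p')\|\le(M'+r)\|(I-\pi)(p-p')\| .
\]
All these parameters therefore lie on one Lipschitz graph over $F^\perp$.
Finitely many neighbourhoods $\mathcal U$ cover $\mathcal K$, which proves (d).
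\end{proof}

The last covering argument is the one used for singular sets of convex
functions \cite{Zaji79,AlAmCa92}. By itself it yields only codimension one; the
gain comes from Proposition~\ref{pro:dim}. For convex problems the restriction
on the dimensions disappears.

\begin{corollary}[Convex problems]\label{cor:convex}
Under the hypotheses of Theorem~\ref{thm:upper}, suppose that $\Reg$ is convex
and that $\ip{\mu}{f(p,\cdot)}$ is convex on $\Reg$ for all $p\in P$ and
$\mu\in C^*$. Then $\Sigma=\varnothing$.
\end{corollary}

\begin{proof}
The set $S=\IE(\bar p)$ is convex, and on it $G(\bar p,\cdot)h$ is the limit of
$t^{-1}[f(\bar p+th,\cdot)-\val(\bar p)]$ as $t\downarrow0$. So
$\ip{\mu}{G(\bar p,\cdot)h}$ is convex on $S$ for all $h$ and $\mu\in C^*$.
Using $\pm h$, we see that $G(\bar p,\cdot)$ is affine on $S$. Fix
$\bar x\in S$ and take $\Pi$ as in the proof of Proposition~\ref{pro:eps}. Then
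$\Pi G(\bar p,\cdot)$ is constant on $S$, so the ideal value $w$ of
\eqref{eq:lin} satisfies $\diver(\Pi\D w)=0$. By \eqref{eq:ell} and the
Schauder theorem, $w$ is differentiable at $h=0$, where every point of $S$ is
optimal. Lemma~\ref{lem:basic}(iii) and (R1) show that $S$ is a singleton.
\end{proof}

\section{Unstable problems in the critical dimensions}\label{sec:lower}

For a smooth real function $g$ on $\Sph^{d-1}$, let
$\hat g(p)=\|p\|\,g(p/\|p\|)$. Given such functions $g_1,\dots,g_l$ and
$h\in\Sph^{d-1}$, let $W(h)$ be the $(l+1)\times d$ matrix with rows
\[
 h,\quad\nabla\hat g_1(h),\quad\dots,\quad\nabla\hat g_l(h).
\]
We look for functions with the following two properties:
\begin{itemize}
\item[(W1)] $\rank\,[W(h)-W(h')]\ge2$ whenever $h\ne h'$;
\item[(W2)] at no point of $\Sph^{d-1}$ do the spherical Hessians
$\nabla^2g_1,\dots,\nabla^2g_l$ have a common eigenvector.
\end{itemize}
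For $v\perp h$, the derivative $\D W(h)v$ has rows $v$ and
$(\nabla^2g_j+g_jI)v$, all orthogonal to $h$. So (W2) says that this derivative
has rank at least two for $v\ne0$.

To handle (W1), take $h_\pm$ as in \eqref{eq:hpm}. Put
$E_g=\nabla\hat g(h_+)-\nabla\hat g(h_-)$, let $E_g^\perp$ be its projection
onto $\{a,v\}^\perp$, and define
\[
 \Gamma_g(a,v,t)=\frac{\ip{E_g}{a}}{4\sin^3t}\,a+\frac{E_g^\perp}{4\sin t}
 \ \in v^\perp .
\]
This expression is linear in $g$. The first row of $W(h_+)-W(h_-)$ is
$2(\sin t)v$, so (W1) holds if and only if $\Gamma_{g_1},\dots,\Gamma_{g_l}$
have no common zero.

\begin{lemma}\label{lem:secant}
There is a constant $M$ such that $\|\Gamma_g(a,v,t)\|\le M\|g\|_{C^3}$ for all
$g,a,v,t$. If $g(h)=\ip{Qh}{h}$ with $Q$ symmetric, then
$\Gamma_g(a,v,t)=Qv-\ip{Qv}{v}v$.
\end{lemma}

\begin{proof}
Clearly $\|E_g\|=O(t\|g\|_{C^2})$. With $\gamma(s)=g((\cos s)a+(\sin s)v)$,
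polar coordinates in the plane of $a$ and $v$ give
\[
 \ip{E_g}{a}=-\int_{-t}^t(\gamma+\gamma'')(s)\,\sin s\,ds .
\]
The integral is unchanged if $(\gamma+\gamma'')(0)$ is subtracted from the
first factor, so it is $O(t^3\|g\|_{C^3})$. In the quadratic case
$\nabla\hat g(h)=2Qh-\ip{Qh}{h}h$. Hence $E_g^\perp$ is the projection of
$4(\sin t)Qv$, and $\ip{E_g}{a}=4\sin t\,(1-\cos^2t)\ip{Qv}{a}$.
\end{proof}

\begin{lemma}[Three parameters and four criteria]\label{lem:34}
There are smooth functions $g_1,g_2,g_3$ on $\Sph^2$ satisfying {\rm(W1)} and
{\rm(W2)}.
\end{lemma}

\begin{proof}
Write $h=(z,h_3)\in\mathbb C\times\R$, with $z=(\sin s)e^{i\phi}$ and
$h_3=\cos s$. Start from
\[
 g_1=h_3^2,\qquad g_2+ig_3=z^2(1+ih_3).
\]
Off the poles, the eigenvectors of $\nabla^2g_1=2\,dh_3\otimes dh_3-2h_3^2I$
are tangent to the meridian or to the parallel. In this orthonormal frame, the
off-diagonal entry of $\nabla^2(g_2+ig_3)$ is
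\[
 \partial_s\Bigl(\frac{\partial_\phi(g_2+ig_3)}{\sin s}\Bigr)
 =2ie^{2i\phi}(\cos s+i\cos2s),
\]
which never vanishes. At the poles, the quadratic parts of $g_2$ and $g_3$ are
the real and imaginary parts of $(1\pm i)z^2$. These are independent traceless
forms on a plane, so they have no common eigenvector. Thus (W2) holds. By
compactness it persists under $C^2$-small perturbations.

Now add $\ip{Q_jh}{h}$ to $g_j$, with $Q_j$ symmetric. By
Lemma~\ref{lem:secant}, (W1) fails only if
\[
 Q_jv-\ip{Q_jv}{v}v=-\Gamma_{g_j}(a,v,t),\qquad j=1,2,3,
\]
for some $(a,v,t)$. For each $(a,v,t)$ these equations define an affine
subspace of codimension six in the space of triples $(Q_1,Q_2,Q_3)$. This
subspace depends smoothly on $(a,v,t)$, which ranges over a four-dimensional
manifold with boundary. The union of the subspaces therefore has measure zero.
Any sufficiently small triple outside it gives the required functions.
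\end{proof}

For $l=2$ this dimension count gives no information. We proceed in the opposite
order, starting with (W1) and obtaining (W2) by perturbation.

\begin{lemma}[Four parameters and three criteria]\label{lem:43}
For all sufficiently small $\epsilon\ne0$, the functions defined on
$\Sph^3\subset\mathbb C^2$ by
\[
 g_1+ig_2=g^\epsilon:=z_1z_2\bigl(1+i\epsilon(|z_1|^2-|z_2|^2)\bigr)
\]
satisfy {\rm(W1)} and {\rm(W2)}.
\end{lemma}

\begin{proof}
The Euclidean Hessian of $g^0$ is $B(v,u)=v_1u_2+v_2u_1$. For $v\ne0$, the
kernel of $B(v,\cdot)$ is the complex line through $(v_1,-v_2)$. It cannot
contain the real hyperplane $v^\perp$, so the real and imaginary parts of $B$
have no common eigenvector in $\R^4$. By the formula in Lemma~\ref{lem:secant},
$(\Gamma_{g_1},\Gamma_{g_2})$ is bounded away from zero when $\epsilon=0$. By
the estimate in that lemma, (W1) holds for small $\epsilon$.

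Suppose that (W2) fails for $\epsilon=0$ at $h$, with unit eigenvector $v$. The
spherical Hessian of $g^0$ differs from the restriction of $B$ by a multiple of
the metric. So the real plane $\{h,v\}^\perp$ is the kernel of $B(v,\cdot)$.
Its orthogonal complement is then also a complex line. This gives $v=\pm ih$
and $h\perp(h_1,-h_2)$, that is, $|h_1|=|h_2|$. By compactness, any failures of
(W2) along a sequence $\epsilon\to0$ must approach these pairs $(h,v)$.

Near them use the coordinates $z_j=\rho_j(s)e^{i\phi_j}$, with $\rho_1=\cos s$
and $\rho_2=\sin s$. In the orthonormal frame $e_s=\partial_s$,
$e_j=\rho_j^{-1}\partial_{\phi_j}$, the spherical Hessian $H$ of a function $g$
satisfies
\[
 H_{sj}=\partial_s\Bigl(\frac{\partial_{\phi_j}g}{\rho_j}\Bigr),\qquad
 H_{jj}=\frac{\partial_{\phi_j}^2g}{\rho_j^2}
        +\frac{\rho_j'}{\rho_j}\,\partial_sg .
\]
Here $g^\epsilon=\rho_1\rho_2\,\chi(s)e^{i(\phi_1+\phi_2)}$, with
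$\chi=1+i\epsilon\cos2s$. A common eigenvector of $\nabla^2g_1$ and
$\nabla^2g_2$ is a real vector $v\ne0$ with $Hv=\mu v$ for some
$\mu\in\mathbb C$. The factor $e^{i(\phi_1+\phi_2)}$ does not affect this
property, so we may take $\phi_1=\phi_2=0$.

Put $s=\pi/4+r$ and $e_\pm=(e_1\pm e_2)/\sqrt2$, so that $e_+=ih$ at $r=0$. At
$r=\epsilon=0$ we have $H=B-\ip{\cdot}{\cdot}$, whence
\[
 H_{ss}=H_{++}=-2,\qquad H_{--}=0,\qquad H_{s-}=i .
\]
For the two remaining entries the above formulas give
\begin{align*}
 H_{s+}&=i(\chi\cos r)'=2\epsilon-ir+O(r^2+\epsilon^2),\\
 H_{+-}&=\tfrac12(H_{11}-H_{22})=-\tfrac12\chi'=i\epsilon+O(r^2+\epsilon^2).
\end{align*}
Suppose that $Hv=\mu v$, where $v=e_++\alpha e_s+\beta e_-$ with
$\alpha,\beta\in\R$, and that $\delta=\|(r,\epsilon,\alpha,\beta)\|$ is small.
The $e_+$ component gives $\mu=-2+O(\delta)$. The $e_s$ and $e_-$ components
then give
\[
 2\epsilon+i(\beta-r)=O(\delta^2),\qquad
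 2\beta+i(\alpha+\epsilon)=O(\delta^2).
\]
Taking real and imaginary parts, we get $\delta=O(\delta^2)$. Hence $\delta=0$,
and in particular $\epsilon=0$. This proves (W2) for small $\epsilon\ne0$.
\end{proof}

\begin{theorem}[Sharpness of the dimensions]\label{thm:lower}
Suppose that:
\begin{itemize}
\item[(i)] $m\ge3$ and $k\ge d:=d_m$;
\item[(ii)] $\inte C\ne\varnothing$.
\end{itemize}
Let $\Reg=\Sph^{d-1}$, and let $p'\in\R^d$ consist of the first $d$ coordinates
of $p\in\R^k$. Then there is a smooth map $f:\R^k\times\R^d\to\R^m$, affine in
$p$, which satisfies {\rm(R1)} and {\rm(R2)} and for which
\begin{equation}\label{eq:IEex}
 \IE(p)=\begin{cases}\{p'/\|p'\|\}&\text{if }p'\ne0,\\
 \Sph^{d-1}&\text{if }p'=0.\end{cases}
\end{equation}
In particular, $\Sigma$ is a subspace of dimension $k-d_m$. Given $\sigma>1$,
one can also require that $f$ be Lipschitz on $\ball{0}{1}\times\R^d$ and that,
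for each $\bar x\in\Reg$, inclusion \eqref{eq:uderzo} hold with $u=-\bar x$ at
all $(p,x)$ near $(0,\bar x)$.
\end{theorem}

\begin{proof}
Take $g_1,\dots,g_l$ from Lemma~\ref{lem:34} if $m\ge4$, and from
Lemma~\ref{lem:43} if $m=3$. In both cases $l+1\le m$.

We first extend $W$ off the sphere. For $d=3$, let $Z(h)$ have the rows
$0,\ {\rm e}_1\times h,\ {\rm e}_2\times h,\ h$, where ${\rm e}_1,{\rm e}_2$
are coordinate vectors. For $d=4$, let $Z(h)$ have the rows $0,\ ih,\ h$. In
both cases the middle rows are orthogonal to $h$ and do not all vanish. Put
\[
 G_0(x)=W(x/\|x\|)+(\|x\|-1)Z(x/\|x\|),\qquad x\ne0 .
\]
For $h\in\Sph^{d-1}$, $v\perp h$ and $s\in\R$,
\[
 \D G_0(h)(v+sh)=\D W(h)v+sZ(h).
\]
If $s=0$ and $v\ne0$, this matrix has rank at least two by (W2). If $s\ne0$,
its last row is not orthogonal to $h$, while all the others are. Rank one would
force the others to vanish. The first row would give $v=0$, and the middle rows
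of $Z(h)$ would then all vanish, which is false. So the rank is at least two
whenever $v+sh\ne0$.

Choose linearly independent vectors $e,b_1,\dots,b_l\in\R^m$ with
$e\in\inte C$. For $\tau>0$, define the injective linear map
\[
 J(y_0,\dots,y_l)=-y_0e+\tau\sum_{j=1}^ly_jb_j .
\]
Let $\zeta\in C_c^\infty(\R^d\setminus\{0\})$ equal one near $\Sph^{d-1}$, let
$M>0$, and set
\[
 f(p,x)=\zeta(x)\bigl[JG_0(x)p'+M(\|x\|-1)e\bigr].
\]
As $J$ is injective and $p\mapsto p'$ is surjective, ranks are preserved. Thus
(R1) follows from (W1), and (R2) from the preceding paragraph.

On $\Reg$ we have $f(p,x)=JW(x)p'$, which vanishes if $p'=0$. Otherwise, by
homogeneity, let $p'=h\in\Sph^{d-1}$. Euler's identity and Taylor's formula
give, uniformly in $x,h\in\Sph^{d-1}$,
\[
 \ip{\nabla\hat g_j(x)-\nabla\hat g_j(h)}{h}
 =\hat g_j(x)+\ip{\nabla\hat g_j(x)}{h-x}-\hat g_j(h)=O(\|x-h\|^2).
\]
Since $1-\ip{x}{h}=\frac12\|x-h\|^2$, it follows that
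\[
 f(p,x)-f(p,h)=\|x-h\|^2\bigl(\tfrac12e+O(\tau)\bigr).
\]
For small $\tau$ this belongs to $C\setminus\{0\}$ whenever $x\ne h$, which
proves \eqref{eq:IEex}.

Finally, $f$ is Lipschitz on $\ball{0}{1}\times\R^d$ because $\zeta$ has
compact support, and $\D_xf(0,\bar x)(-\bar x)=-Me$. Choose $M$ so that
$\ball{Me}{\sigma+1}\subseteq C$. Then \eqref{eq:uderzo} holds near
$(0,\bar x)$ by continuity.
\end{proof}

\begin{remark}
With the unit ball as parameter space, these families satisfy all four
hypotheses of \cite[Theorem~2]{Uder21} at every $(0,\bar x)$, with $\sigma$ as
large as desired. They are solvable for every parameter, yet $\IE$ is not
l.s.c. at any of these points. The reason is that the direction in
\eqref{eq:uderzo} may leave the feasible region. In the proof of
\cite[Proposition~1]{Uder21}, the slope of the merit function is estimated only
where the set-valued inclusion is violated. That function is also positive at
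infeasible points where the inclusion holds, and these are not covered.
\end{remark}

\section{Conclusions}\label{sec:concl}

Let $k,m\ge2$ and let $C$ be solid. Among families satisfying $(\mathcal A)$,
(R1) and (R2), solvability on an open set of parameters guarantees Lipschitz
lower semicontinuity of $\IE$ if and only if $(k-2)(m-2)\le1$. When the
guarantee holds, $\IE$ is in fact smooth. When it fails, not even lower
semicontinuity can be recovered, and $k-d_m$ is the largest possible dimension
of the set of unstable parameters. By Corollary~\ref{cor:convex}, the
nonconvexity of the examples is unavoidable.

Unlike the assertion in \cite{Uder21}, Theorem~\ref{thm:upper} assumes the
existence of solutions, keeps the feasible region fixed, and gives no explicit
estimate of the modulus. Finding such an estimate, and finding the critical
dimensions for moving constraint systems, are left open.

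\end{document}
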